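# The Optimal Noise Exponent for Extreme Compression of Finite-Alphabet Signals

Claude

*Autonomous unpublished manuscript*

***Abstract*—This letter studies how much bounded noise can be tolerated when every length-$N$ signal over a fixed $q$-letter alphabet must be recovered from $M$ unit-norm measurements of its convolution with a fixed, known filter. For $M=o(N/\log N)$, the optimal tolerance is $\rho^{-(1+o(1))N/M}$ in the real case, and its square root in the complex case. The constant $\rho$ depends only on the algebraic relations among the letters. A sequential decoder approaches this exponent in linear time, with constants that depend on the gap. Counting gives $\rho\ge q$. We prove equality for almost every alphabet and for phase-shift keying (PSK) of every prime-power order. For each $q\ge3$, however, equality fails on a dense set of real alphabets, and the largest $\rho$ is of order $q^2$.**

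***Index Terms*—Compressed sensing, extreme compression, finite alphabets, measurement matrix design, noise resilience, sequential decoding.**

## I. Introduction

A signal with entries in a finite set can be identified from a single noiseless linear measurement [2], [3]. Sarangi and Pal [1] showed that this extreme compression is compatible with linear-time recovery when a binary signal is observed through a known finite impulse response filter. They match the sampler to the filter so that each symbol outweighs those decoded after it. Their motivation includes finite-alphabet symbols in millimeter-wave receivers, and they leave noise-aware design and more general alphabets for future work. This letter determines how far their strategy can be improved when the two questions are taken together.

For a $q$-letter real alphabet, counting shows that the tolerable noise shrinks by a factor of at least $q$ for each additional symbol per measurement. Radix expansions attain this factor for equally spaced letters, and more generally for complete residue systems modulo $q$. For an arbitrary alphabet, two standard designs are available. The dominance rule of [1] costs a factor $1+d_{\max}/d_{\min}$, where $d_{\max}$ and $d_{\min}$ are the largest and smallest distances between letters. This is unbounded even for $q=3$. Random weights with a union bound cost up to $q^2-q+1$.

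Related work treats uniform downsampling [4], [5], superposition of rectangular constellations [6], and two-user weight design [7]. We know of no earlier determination of the optimal factor for general alphabets. A theorem of Kenyon [8] suggests that the counting bound should rarely be attained. The set of sums $\sum_j3^{-j}x_j$ with $x_j\in\{0,1,\alpha\}$ has positive measure only when $\alpha=b/a$ in lowest terms with $3\mid a+b$. We show that the picture changes when the weights are designed for the alphabet.

The closest ideas come from interference alignment. There, sets built from monomials are nearly invariant under multiplication [9], [10], and rational channel gains are exceptional [11]. Stotz and Bölcskei [12] replaced Diophantine hypotheses by algebraic ones, using Hochman's theorem [13]. These results concern coded inputs and vanishing error probability, whereas we must separate every pair of uncoded signals. For integer alphabets, our problem is related to linear and lattice versions of Shannon capacity [14], [15].

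**Our contributions:** For a fixed alphabet and filter, and $M=o(N/\log N)$, we (i) identify the optimal factor with an algebraic constant $\rho$ and approach it by sequential decoding, (ii) show that $\rho=q$ for almost every alphabet and for prime-power PSK, and (iii) prove lower bounds showing that no design attains $q$ for all alphabets. For three letters, $\rho$ always lies in $[3,4]$, and we decide whether it equals $3$ for every rational or transcendental $\alpha$.

**Notations:** $\mathbb F$ is $\mathbb R$ or $\mathbb C$, with $\kappa=1$ or $2$ respectively. The all-ones vector is $\mathbf 1$. For a finite set $E$, $\mathbb Z[E]$ is the ring generated by $1$ and $E$, and $E-E$ is the set of differences of its elements.

## II. Extreme Compression With General Alphabets and Bounded Noise

Fix an alphabet $\mathcal A\subset\mathbb F$ with $q\ge2$ letters, and put $\mathcal D=\mathcal A-\mathcal A$. Let $\mathbf H\in\mathbb F^{P\times N}$, $P=N+L-1$, be the full convolution matrix of a fixed nonzero filter $\mathbf h\in\mathbb F^L$. We observe

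$$\mathbf z=\mathbf\Phi\mathbf H\mathbf x_0+\mathbf w,\qquad \mathbf x_0\in\mathcal A^N,\quad\|\mathbf w\|_\infty\le\sigma,\tag{1}$$

where $\mathbf\Phi\in\mathbb F^{M\times P}$ has rows of Euclidean norm at most $1$, and $M\le N$.

The *margin* of a matrix $\mathbf T$ with $n$ columns is the minimum of $\|\mathbf T\mathbf d\|_\infty$ over nonzero $\mathbf d\in\mathcal D^n$. Recovery for all $\mathbf x_0$ and $\mathbf w$ is possible exactly when the margin of $\mathbf\Phi\mathbf H$ exceeds $2\sigma$. Let $\sigma^\star_{N,M}$ be the supremum of the tolerable $\sigma$ over all samplers.

First consider the direct extension of [1] to a real alphabet. A measurement has weights $a_1,\dots,a_b$ on its block, whose symbols are decided one at a time by thresholding the residual. The possible residuals for different letters must occupy disjoint intervals, so

$$d_{\min}|a_l|>d_{\max}\sum_{i>l}|a_i|\quad\text{for every } l.\tag{2}$$

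Put $\lambda=1+d_{\max}/d_{\min}$. Then (2) gives $\sum_{i\ge l}|a_i|>\lambda\sum_{i>l}|a_i|$, and hence $|a_b|\le b\|\mathbf h\|_2\lambda^{1-b}$. Some block has $b\ge N/M$, so this decoder tolerates only $\sigma=O(N\lambda^{-N/M})$. Note that $\lambda>q$ unless the letters are equally spaced.

The quantity that replaces $\lambda$ involves no distances. Call $\mathbf T\in\mathbb F^{m\times n}$ *separating* if its margin is positive. Write $V(\mathbf T)=\{\mathbf T\mathbf d:\mathbf d\in\mathcal D^n\}$, and define

$$\rho(\mathcal A)=\inf\big\{|V(\mathbf T)|^{1/n}:\ m,n\ge1,\ \mathbf T\in\mathbb F^{m\times n}\text{ separating}\big\}.\tag{3}$$

A separating matrix is injective on $\mathcal A^n$, so

$$q\le\rho\le|\mathcal D|\le q^2-q+1.\tag{4}$$

One row suffices in (3), because a generic linear functional is injective on $V(\mathbf T)$. Also, $\rho$ depends only on $\mathcal D$ and is unchanged by translating or scaling $\mathcal A$.

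Let $K$ be the field generated by the letters. Expanding the entries of $\mathbf T$ in a basis of their $K$-span gives a separating matrix over $K$ with the same $|V|$. Hence $\rho$ does not depend on $\mathbb F$, and it is preserved by every field embedding $K\to\mathbb C$. In this sense, it depends only on the algebraic relations among the letters.

### A. Sequential Decoding and Performance Guarantees

We keep the block structure of [1], but decide a fixed number $k$ of symbols at each step. The first lemma, proved in the Appendix, bounds the cost of inverting the filter.

**Lemma 1:** The smallest singular value of $\mathbf H$ is at least $c_{\mathbf h}N^{1-L}$, where $c_{\mathbf h}>0$ depends only on $\mathbf h$.

> **Algorithm 1:** Sequential decoding of groups of symbols.
>
> **Input:** $\mathbf z$, and the parameters $\mathbf A,\mathbf g,k,t,J,\gamma,\alpha$ from the proof of Theorem 1.
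>
> $\mathbf y\leftarrow\mathbf z/\gamma-\alpha\mathbf A\mathbf 1$
> **for** $m=1,\dots,M$
> $\quad r\leftarrow y_m$
> $\quad$**for** $j=0,\dots,J-1$
> $\qquad\hat{\mathbf x}_{m,j}\leftarrow\arg\min_{\mathbf u\in\mathcal A^k}|r-\mathbf g^T(\mathbf u-\alpha\mathbf 1)|$
> $\qquad r\leftarrow t\,\big(r-\mathbf g^T(\hat{\mathbf x}_{m,j}-\alpha\mathbf 1)\big)$
>
> **Output:** the first $N$ entries of the concatenated $\hat{\mathbf x}_{m,j}$.

**Theorem 1:** For every $\epsilon>0$ there is $c>0$ with the following property. For all $M\le N$, there is a sampler with which Algorithm 1 recovers every $\mathbf x_0\in\mathcal A^N$ whenever

$$\sigma\le cN^{1-L}(\rho+\epsilon)^{-N/(\kappa M)}.$$

It uses $O(N)$ arithmetic operations. Both constants depend only on $\mathcal A,\mathbf h,\epsilon$.

*Proof:* Choose a separating row $\mathbf a^T$ of length $n$ such that $V=V(\mathbf a^T)$ satisfies $|V|^{1/n}<\rho+\epsilon$. Let $v_{\min}$ and $v_{\max}$ be the smallest and largest nonzero moduli in $V$.

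Draw $\theta_1,\dots,\theta_\ell$ independently and uniformly from the unit ball of $\mathbb F$. For a nonzero $(v_1,\dots,v_\ell)\in V^\ell$, condition on all the $\theta_i$ except one with $v_i\neq0$. This gives

$$\mathbb P\Big(\Big|\sum_i\theta_iv_i\Big|<\eta\Big)\le(\eta/v_{\min})^\kappa.$$

Take $\eta=v_{\min}|V|^{-\ell/\kappa}$. A union bound over the $|V|^\ell-1$ nonzero vectors shows that some $\mathbf g=(\theta_1\mathbf a,\dots,\theta_\ell\mathbf a)$, of length $k=\ell n$, satisfies

$$\eta\le|\mathbf g^T\mathbf d|\le\ell v_{\max}\quad\text{for all nonzero }\mathbf d\in\mathcal D^k.\tag{5}$$

Put $t=1+4\ell v_{\max}/\eta$. Since $t^{\kappa/k}\to|V|^{1/n}$ as $\ell\to\infty$, we can fix $\ell$ so that $t\le(\rho+\epsilon)^{k/\kappa}$.

Let $J=\lceil N/(kM)\rceil$. Pad $\mathbf x_0$ with a fixed letter $\alpha$ to length $MJk$, and split it into groups $\mathbf x_{m,j}\in\mathcal A^k$. Row $m$ of $\mathbf A\in\mathbb F^{M\times N}$ puts the weights $t^{-j}\mathbf g$ on $\mathbf x_{m,j}$ for $0\le j<J$, and zero elsewhere. The padding columns are omitted.

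The rows of $\mathbf A$ have norm at most $2\|\mathbf g\|_2$. Set $\gamma=c_{\mathbf h}N^{1-L}/(2\|\mathbf g\|_2)$ and $\mathbf\Phi=\gamma\mathbf A\mathbf H^\dagger$, where $\mathbf H^\dagger$ is the pseudoinverse. By Lemma 1, this sampler is admissible and $\mathbf\Phi\mathbf H=\gamma\mathbf A$.

If the groups before $j$ in row $m$ were decoded correctly, the residual at step $j$ is

$$r=\mathbf g^T(\mathbf x_{m,j}-\alpha\mathbf 1)+\sum_{i>j}t^{j-i}\mathbf g^T(\mathbf x_{m,i}-\alpha\mathbf 1)+t^jw_m/\gamma .$$

The middle term has modulus less than $\ell v_{\max}/(t-1)=\eta/4$. The last has modulus at most $\eta/4$ if $\sigma\le\gamma\eta t^{1-J}/4$. By (5), the candidates are at least $\eta$ apart, so the decision is correct.

The stated tolerance follows from $t^{J-1}\le(\rho+\epsilon)^{N/(\kappa M)}$. There are $MJ\le2N$ steps, each with $q^k$ candidates. ∎

### B. A Matching Converse

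To bound an arbitrary sampler, we convert it into a separating matrix with few values. We use the following form of the monomial construction in [9], [10], [12]. It needs no Diophantine assumption, and its proof is in the Appendix.

**Lemma 2:** Let $E\subset\mathbb F$ be finite and let $\epsilon>0$. There are arbitrarily large finite sets $F\subset\mathbb Z[E]$ for which at most $|F|^{1+\epsilon}$ numbers are sums of at most $(\log_2|F|)^3$ terms $e\theta$ with $e\in E$ and $\theta\in F-F$.

**Theorem 2:** For all $M\le N$,

$$\sigma^\star_{N,M}\le6Nd_{\max}\|\mathbf h\|_2\;\rho^{-N/(\kappa M)}.$$

Consequently, if $N\to\infty$ with $M=o(N/\log N)$, then

$$\sigma^\star_{N,M}=\rho^{-(1+o(1))N/(\kappa M)}.\tag{6}$$

*Proof:* Let $\mathbf A=\mathbf\Phi\mathbf H$ have margin $\delta>0$. Its entries have modulus at most $\|\mathbf h\|_2$, so $\delta\le d_{\max}\|\mathbf h\|_2$.

Round the entries of $(2Nd_{\max}/\delta)\mathbf A$ to the nearest integers, or Gaussian integers, to obtain $\mathbf G$. Each entry moves by at most $1$. With $t=2+2Nd_{\max}\|\mathbf h\|_2/\delta$, every nonzero $\mathbf d\in\mathcal D^N$ satisfies

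$$Nd_{\max}\le\|\mathbf G\mathbf d\|_\infty\le(t-1)Nd_{\max}.\tag{7}$$

Let $E$ be the set of all coordinates of vectors in $V(\mathbf G)$, and take a large $F$ from Lemma 2.

We extract a rapidly decreasing sequence from $F-F$. Start with $F_1=F$. While $|F_j|\ge2$, choose $\theta_j\in F_j-F_j$ of largest modulus. The set $F_j$ lies in an interval or square of side $|\theta_j|$. Cut this into $\lceil2t\rceil^\kappa\le(3t)^\kappa$ cells of diameter at most $|\theta_j|/t$, and let $F_{j+1}$ be the largest of the resulting parts of $F_j$.

The process lasts at least $J=\lceil\log|F|/(\kappa\log3t)\rceil$ steps, and $|\theta_{j+1}|\le|\theta_j|/t$. Consider

$$\mathbf T=[\theta_1\mathbf G,\dots,\theta_J\mathbf G].$$

Let $j$ index the first nonzero block of a vector $\mathbf d\in\mathcal D^{NJ}$. By (7), this block contributes to $\mathbf T\mathbf d$ a vector of norm at least $|\theta_j|Nd_{\max}$. The later blocks together contribute strictly less than

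$$|\theta_j|(t-1)Nd_{\max}\sum_{i\ge1}t^{-i}=|\theta_j|Nd_{\max}.$$

Hence $\mathbf T$ is separating. Each of the $M$ coordinates of $\mathbf T\mathbf d$ is a sum of $J$ terms $e\theta$, so Lemma 2 gives

$$\rho^{NJ}\le|V(\mathbf T)|\le|F|^{(1+\epsilon)M}\le(3t)^{(1+\epsilon)\kappa MJ}.$$

Letting $\epsilon\to0$ yields $\rho^{N/(\kappa M)}\le3t\le12Nd_{\max}\|\mathbf h\|_2/\delta$. This proves the bound, and Theorem 1 then gives (6). ∎

### C. Alphabet-Dependent Designs That Meet the Counting Bound

If $\mathcal A=\{0,\dots,q-1\}$, the weights $1,q,\dots,q^{n-1}$ give $|V|<2q^n$, so $\rho=q$. In particular, the factor $2$ available from the binary design of [1] cannot be improved.

Our first construction treats an arbitrary alphabet as a formal perturbation of this one. The unperturbed digits are read from a term of lowest degree, as in the degeneration arguments of algebraic complexity [16]. We normalize two letters to $0$ and $1$.

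**Theorem 3:** For every $q\ge3$ and $\epsilon>0$, there is a nonzero integer polynomial $R$ such that every alphabet $\mathcal A=\{0,1,\alpha_2,\dots,\alpha_{q-1}\}$ with $R(\alpha_2,\dots,\alpha_{q-1})\ne0$ has $\rho(\mathcal A)\le q+\epsilon$. Hence $\rho=q$ when $\alpha_2,\dots,\alpha_{q-1}$ are algebraically independent over $\mathbb Q$. In particular, $\rho=q$ for Lebesgue-almost every alphabet in $\mathbb F^q$.

*Proof:* Write $\alpha_0=0$, $\alpha_1=1$ and $\beta_s=\alpha_s-s$. Use the row $\mathbf a^T$ with the $n=Bk^{q-2}$ weights

$$a_{i,\mathbf j}=q^i\beta_2^{j_2}\cdots\beta_{q-1}^{j_{q-1}},\qquad0\le i<B,\quad\mathbf j\in\{0,\dots,k-1\}^{q-2}.$$

Let $\mathbf x,\mathbf x'\in\mathcal A^n$ have letter indices $s_{i,\mathbf j}$ and $s'_{i,\mathbf j}$. Then $\mathbf a^T(\mathbf x-\mathbf x')=f(\beta_2,\dots,\beta_{q-1})$, where

$$f(\mathbf Y)=\sum_{i,\mathbf j}q^i\,\mathbf Y^{\mathbf j}\big(s_{i,\mathbf j}-s'_{i,\mathbf j}+Y_{s_{i,\mathbf j}}-Y_{s'_{i,\mathbf j}}\big),\qquad Y_0=Y_1=0.$$

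Suppose $\mathbf x\ne\mathbf x'$, and choose $\mathbf j$ of least total degree at which they differ. The coefficient of $\mathbf Y^{\mathbf j}$ in $f$ is $\sum_iq^i(s_{i,\mathbf j}-s'_{i,\mathbf j})$. It is nonzero by uniqueness of base-$q$ expansions, so $f\neq0$.

Every such $f$ belongs to the set $\mathcal P$ of integer polynomials with degree at most $k$ in each variable and coefficients of modulus at most $(q+1)k^{q-2}q^B$. Let $R$ be the product of the nonzero members of $\mathcal P$, after substituting $Y_s=X_s-s$. If $R(\alpha_2,\dots,\alpha_{q-1})\neq0$, then $\mathbf a^T$ is separating and

$$\rho\le|\mathcal P|^{1/n}=\big(2(q+1)k^{q-2}q^B+1\big)^{(k+1)^{q-2}/(Bk^{q-2})}.$$

As $B\to\infty$, the right side tends to $q^{(1+1/k)^{q-2}}$. Choosing $k$ and then $B$ large makes it at most $q+\epsilon$. The remaining claims follow from (4), since algebraically dependent tuples form a null set. ∎

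The letters of a PSK constellation are algebraic, so they need a different construction. We use a discrete valuation $\nu$ on a field $K$. Recall that $\nu(xy)=\nu(x)+\nu(y)$ and $\nu(x+y)\ge\min\{\nu(x),\nu(y)\}$, and that the residue field is $\{\nu\ge0\}/\{\nu>0\}$. For a set of $p^s$ integers, the hypothesis below is Newman's criterion for tiling $\mathbb Z$ [17].

**Theorem 4:** Let $\mathcal A\subset K\subset\mathbb F$, where the field $K$ has a discrete valuation $\nu$ with residue field $\mathrm{GF}(p)$, $p$ prime. If $\nu$ takes at most $s$ values on $\mathcal D\setminus\{0\}$, then $\rho(\mathcal A)\le p^s$. In particular, $q$-PSK has $\rho=q$ whenever $q$ is a prime power.

*Proof:* Take a large $F\subset K$ from Lemma 2, with $E=\{cd:c\in\{0,\dots,p-1\},\ d\in\mathcal D\}$.

Start with $F_1=F$. While $|F_j|\ge2$, choose a nonzero $\theta_j\in F_j-F_j$ of least valuation. Fix $f_0\in F_j$ and classify each $f\in F_j$ by the residue of $(f-f_0)/\theta_j$. Let $F_{j+1}$ be the largest class. Then $|F_{j+1}|\ge|F_j|/p$, and differences within $F_{j+1}$ have valuation greater than $\nu(\theta_j)$. We obtain $J=\lceil\log_p|F|\rceil$ elements $\theta_1,\dots,\theta_J$ with distinct valuations.

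Identify $\mathrm{GF}(p)^J$ with $\mathrm{GF}(p^J)$, and pick distinct $\xi_1,\dots,\xi_J$ in this field. Let $\mathbf C_j\in\{0,\dots,p-1\}^{sJ\times J}$ represent the map

$$u\mapsto(u,\xi_ju,\dots,\xi_j^{s-1}u).$$

By the Vandermonde determinant, $\sum_j\mathbf C_j\mathbf u_j$ is nonzero modulo $p$ whenever the number of nonzero vectors $\mathbf u_j\in\mathrm{GF}(p)^J$ is between $1$ and $s$.

Put $\mathbf T=[\theta_1\mathbf C_1,\dots,\theta_J\mathbf C_J]$, and let $\mathbf d=(\mathbf d_1,\dots,\mathbf d_J)\in\mathcal D^{J^2}$ be nonzero. Among all entries of the vectors $\theta_j\mathbf d_j$, let $y$ have least valuation. Let $\mathbf u_j$ be the residue of $\theta_j\mathbf d_j/y$.

Some $\mathbf u_j$ is nonzero. Moreover, $\mathbf u_j\ne\mathbf 0$ requires $\nu(y)-\nu(\theta_j)\in\nu(\mathcal D\setminus\{0\})$, which holds for at most $s$ indices $j$. Thus $\mathbf T\mathbf d/y$ has nonzero residue, and $\mathbf T$ is separating.

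Each of the $sJ$ coordinates of $\mathbf T\mathbf d$ is a sum of $J^2$ terms $e\theta$. Therefore

$$\rho^{J^2}\le|F|^{(1+\epsilon)sJ}\le p^{(1+\epsilon)sJ^2},$$

and letting $\epsilon\to0$ gives $\rho\le p^s$.

For PSK, let $q=p^s$, $\zeta=e^{2\pi i/q}$ and $\mathcal A=\{\zeta^a:0\le a<q\}$. The prime $p$ is totally ramified in $\mathbb Q(\zeta)$ [18, Ch. 1], so the valuation above it has residue field $\mathrm{GF}(p)$. If roots of unity $\omega,\omega'\neq1$ have the same order, each is a power of the other, so $(1-\omega)/(1-\omega')$ is a unit. Hence $\nu(\zeta^a-\zeta^b)$ depends only on the order of $\zeta^{b-a}$. For distinct letters, this order is one of $p,\dots,p^s$. ∎

### D. Alphabets That Cannot Meet the Counting Bound

The exceptional alphabets in Theorem 3 cannot all be removed. Part (a) below uses the nested array of [19]. Part (b) uses the positive semidefinite method of Lovász [20].

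**Theorem 5:** Let $q\ge3$.

(a) Some alphabet of $q$ integers has $\rho=\lfloor(q+1)^2/4\rfloor$. By (4), the supremum of $\rho$ over $q$-letter alphabets is therefore $\Theta(q^2)$.

(b) For $\mathcal A\subset\mathbb Z$, let $\chi(\omega)=\sum_{\alpha\in\mathcal A}\omega^\alpha$ and $\tau=\min_{|\omega|=1}|\chi(\omega)|^2$. Then

$$\rho(\mathcal A)\ge\frac{q^2-\tau}{q-\tau},$$

which exceeds $q$ whenever $\tau>0$.

(c) Rational alphabets with $\rho>q$ are dense in $\mathbb R^q$.

*Proof:* (a) Put $u=\lfloor(q+1)/2\rfloor$ and $v=q+1-u$, and take

$$\mathcal A=\{1,\dots,u\}\cup\{2u,3u,\dots,vu\}.$$

The differences $ju-i$, for $1\le j\le v$ and $1\le i\le u$, cover $0,\dots,uv-1$. So $\mathcal A$ has the same difference set as $\{0,\dots,uv-1\}$, and $\rho=uv$.

(b) The function $|\chi|^2$ is nonconstant with mean $q$ on the unit circle, so $\tau<q$. Apply Theorem 1 with $\mathbb F=\mathbb R$, $\mathbf h=1$ and $M=1$. It gives $\mathbf a\in\mathbb R^N$ with $\|\mathbf a\|_2\le1$ and margin $\delta\ge c(\rho+\epsilon)^{-N}$.

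For $\mathbf x\in\{0,\dots,N-1\}^N$, the values $\mathbf a^T\mathbf x$ lie in $[-N^2,N^2]$. Some half-open interval of length $\delta$ therefore contains the values of a set $S$ with

$$|S|\ge N^N/(2N^2/\delta+1).$$

No two distinct members of $S$ differ by an element of $\mathcal D^N$. Take $N>d_{\max}$ and $m=N+d_{\max}$. The same property then holds modulo $m$.

Let $\mathbf W$ be the $m\times m$ circulant matrix with symbol $|\chi|^2-\tau$. It is positive semidefinite, has diagonal $q-\tau$, and has eigenvalue $q^2-\tau$ on $\mathbf 1$. Its $(x,x')$ entry vanishes unless $x-x'\in\mathcal D$ modulo $m$. The indicator vector $\mathbf 1_S$ thus satisfies

$$(q-\tau)^N|S|=\mathbf 1_S^T\mathbf W^{\otimes N}\mathbf 1_S\ge(q^2-\tau)^N|S|^2/m^N.$$

Since $(m/N)^N\le e^{d_{\max}}$, we obtain

$$\Big(\frac{q^2-\tau}{q-\tau}\Big)^N\le e^{d_{\max}}(2N^2/\delta+1).$$

Take $N$th roots, let $N\to\infty$, and then let $\epsilon\to0$.

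(c) By approximation and scaling, it suffices to fix distinct integers $b_1,\dots,b_{q-1}$ and find a dense set of suitable last letters $u/v$. Put $\psi(y)=\sum_iy^{b_i}$. The set

$$\Omega=\{y:|y|=1,\ |\psi(y)|=1\}$$

is finite and omits $1$, because the Laurent polynomial $\psi(y)\psi(1/y)-1$ is nonzero at $y=1$.

The scaled alphabet $\{vb_1,\dots,vb_{q-1},u\}$ has $\chi(\omega)=\psi(\omega^v)+\omega^u$. If this vanishes on the unit circle, then $y=\omega^v$ lies in $\Omega$ and

$$y^u=(-\psi(y))^v.$$

For each $y\in\Omega$, the pairs $(u,v)$ satisfying this equation form a subgroup of $\mathbb Z^2$ that omits $(1,0)$. A subgroup of rank at most one accounts for at most one ratio $u/v$. Let $\ell$ be a common multiple of the indices of the subgroups of rank two. Each of these contains $\ell\mathbb Z^2$, so it contains no pair $(u,v)\equiv(1,0)\pmod\ell$.

The ratios of such pairs are dense in $\mathbb R$, and all but finitely many give $\tau>0$. Part (b) completes the proof. ∎

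Combining Theorems 3–5 gives the following description for three letters.

**Corollary 1:** For $\alpha\in\mathbb F\setminus\{0,1\}$, let $\rho_\alpha=\rho(\{0,1,\alpha\})$.

(a) We have $3\le\rho_\alpha\le4$, and $\rho_3=4$.

(b) For each $\epsilon>0$, only finitely many $\alpha$ have $\rho_\alpha>3+\epsilon$. Every transcendental $\alpha$ has $\rho_\alpha=3$.

(c) If $\alpha=b/a$ in lowest terms, then $\rho_\alpha=3$ if and only if $3\mid a+b$.

*Proof:* (a) If $\alpha\notin\mathbb Q$, use the weights $1,2,\dots,2^{n-1}$. The output is $u+\alpha v$, where the binary digits of $u$ and $v$ mark the positions of the letters $1$ and $\alpha$. This row is separating and has $|V|\le4^{n+1}$, so $\rho_\alpha\le4$.

If $\alpha=b/a$, scale the alphabet to $\{0,a,b\}$. The least $2$-adic valuation among $a,b,b-a$ occurs at least twice, so Theorem 4 applies with $p=s=2$. Finally, $\{0,1,3\}$ is a translate of the alphabet in Theorem 5(a).

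(b) This is Theorem 3, with $R$ a polynomial in one variable.

(c) If $3\mid a+b$, none of $a,b,b-a$ is divisible by $3$, so Theorem 4 applies with $p=3$ and $s=1$. Conversely, suppose $\rho_\alpha=3$. Theorem 5(b) gives $\omega$ on the unit circle with $1+\omega^a+\omega^b=0$. Then $\omega^a$ and $\omega^b$ are the two primitive cube roots of unity. Since $\gcd(a,b)=1$, $\omega$ has order $3$, and $\omega^{a+b}=1$ gives $3\mid a+b$. ∎

### E. Remarks on Sampler Design

A fixed filter affects our bounds only through a factor polynomial in $N$. The exponent is decided by the alphabet. Although the equality in Theorem 3 uses algebraic independence, the bound $q+\epsilon$ also holds for every rational alphabet outside one hypersurface.

The guarantees concern exponents. The group size $k$ in Algorithm 1 can be very large when $\epsilon$ is small, and each decision costs $q^k$ comparisons. The multipliers in Theorem 1 come from an existence argument, and the letters and filter are assumed to be known exactly. We do not claim a gain at short block lengths.

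## III. Examples

The table compares three factors per symbol, computed from the formulas above. A factor $f$ corresponds to a noise tolerance of $f^{-(1+o(1))N/(\kappa M)}$, so smaller is better.

| Alphabet | Dominance rule (2): $\lambda^\kappa$ | Union bound: size of $\mathcal D$ | Optimum: $\rho$ |
|---|---|---|---|
| $\{0,1\}$ | 2 | 3 | 2 |
| $\{0,1,3\}$ | 4 | 7 | 4 |
| $\{0,1,\pi\}$ | 4.14 | 7 | 3 |
| $\{0,1,10\pi\}$ | 32.42 | 7 | 3 |
| 8-PSK | 13.05 | 33 | 8 |
| 16-PSK | 37.53 | 129 | 16 |

The dominance rule is optimal for $\{0,1,3\}$, although alphabets arbitrarily close to it have $\rho=3$. For 16-PSK, the optimal design asymptotically gains about $3.7$ dB over that rule for each symbol carried by a measurement.

## IV. Conclusion

For a fixed alphabet and filter, and $M=o(N/\log N)$, the optimal noise exponent of extreme compression is given by the algebraic constant (3). Sequential decoding of fixed-size groups approaches it. The counting bound is attained by almost every alphabet and by prime-power PSK, while the worst alphabets exceed it by a factor of order $q$. We have not determined which irrational algebraic $\alpha$ have $\rho_\alpha=3$, or the leading constant of the worst case in Theorem 5. Explicit designs with small groups also remain to be found.

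## Appendix

### Proof of Lemma 1

View vectors as polynomials of degree less than $P$, with the Euclidean norm on coefficients. Suppose $f(X)=(X-\zeta)y(X)$, so that $f_j=y_{j-1}-\zeta y_j$. Then

$$y_j=\sum_{i=0}^{P-1}\zeta^if_{j+1+i}\quad\text{if }|\zeta|\le1,\qquad y_j=-\sum_{i=0}^{P-1}\zeta^{-i-1}f_{j-i}\quad\text{if }|\zeta|>1,$$

where coefficients outside the range are zero. In both cases $\|y\|_2\le P\|f\|_2$.

Over $\mathbb C$, the filter polynomial is a nonzero constant times at most $L-1$ factors $X-\zeta$. Apply the inequality to each factor and use $P\le LN$. ∎

### Proof of Lemma 2

Let $U_k$ be the additive group generated by products of at most $k$ elements of $E$, including the empty product $1$. It is finitely generated and torsion-free, so it is free of some rank $r_k$ with $1\le r_k\le(k+1)^{|E|}$. These ranks grow at most polynomially, so some $k$ satisfies $r_{k+1}<(1+\epsilon)r_k$.

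Fix bases of $U_k$ and $U_{k+1}$. Let $F$ consist of the elements of $U_k$ with coordinates in $\{0,\dots,B-1\}$, so that $|F|=B^{r_k}$.

Multiplication by each $e\in E$ is a fixed homomorphism from $U_k$ to $U_{k+1}$. Every sum in the statement therefore lies in $U_{k+1}$ and has coordinates of size $O(B\log^3B)$. The number of such sums is $O\big((B\log^3B)^{r_{k+1}}\big)$, which is at most $B^{(1+\epsilon)r_k}$ for all large $B$. ∎
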